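# Delay Margins of Hierarchical Cyber-Physical Systems with Link-Dependent Interlayer Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus in the pyramid model of Chen, Li, Goudarzi and Xiang when every uplink and every downlink has its own unknown constant delay. Superior nodes are assumed to average their subordinates in proportion to physical weight. First, a consensus condition is derived that reduces to the known one for equal delays. It shows that the known margin stays exact when only the links of the physical layer have unequal delays. Then the case in which all delays range from zero to a layer bound is treated. If the round-trip bound grows at least sixfold per layer, a necessary and sufficient condition is given for consensus of all hierarchies with prescribed largest layer eigenvalues. Finally, without this growth assumption, the best constant in the known layer-by-layer condition is shown to be of order $1/\ln M$ for $M$ layers.

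## 1 Introduction

Large cyber-physical systems are often coordinated through a pyramid. In a power network, generators report to local dispatchers, these report to regional ones, and corrections travel back down. Chen et al. (2020) modeled such a system by a physical layer of integrators under $M-1$ cyber layers. They assumed that all links between layers $l$ and $l+1$ have exactly the same delay $\tau_l$. Their main result (Theorem 6) is that consensus is then reached if and only if

$$\lambda_lT_l<\frac{\pi}{2},\qquad T_l=2\sum_{i<l}\tau_i,\qquad l=2,\dots,M, \tag{1}$$

where $\lambda_l$ is the largest eigenvalue of the scaled Laplacian of layer $l$. Equal delays, which they justify by synchronized clocks and buffering, make the characteristic function split into scalar factors. With unequal delays this splitting is lost.

Unequal delays are well studied in flat networks. Bliman and Ferrari-Trecate (2008, Theorem 5) proved that the margin $\pi/(2\lambda_{\max})$ of Olfati-Saber and Murray (2004) remains exact for symmetric edge-dependent constant delays. Vinnicombe (2000) handled unequal round-trip times in congestion control, and Tian and Liu (2008) handled unequal input delays in consensus. Among layered models, Vu et al. (2024) allow two delay values in a network with a repeated interaction pattern. Zino et al. (2026) compute convergence rates of a delay-free hierarchy, and McCaul (2026) examines a hierarchy in which each level adds one update interval of delay. These results do not cover a pyramid with link-dependent delays, where a signal passes through a chain of nested feedback loops. The direct analogue of the theorem of Bliman and Ferrari-Trecate turns out to be false there.

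The contributions, all for constant delays and proportional collecting weights, are as follows:

1) A sufficient condition for link delays in intervals $[\tau_l-\delta_l,\tau_l]$, which is (1) when the intervals are points (Theorem 1). It shows that (1) remains necessary and sufficient if only the lowest links are uncertain, or if $\lambda_l\le\lambda_M/2$ in all intermediate layers.

2) A second sufficient condition for delays anywhere in $[0,\tau_l]$ (Theorem 2). When $T_{l+1}\ge6T_l$, it is exact for the worst hierarchy with the given $\lambda_l$.

3) A proof that, over all hierarchies and delay bounds, the constant $\pi/2$ in (1) must be replaced by one of order $1/\ln M$ (Theorem 3).

Chen et al. allow arbitrary collecting weights. With unequal delays some restriction is unavoidable, since otherwise no positive constant in (1) suffices (Proposition 1).

Sections 2 and 3 describe the model and the protocols. Section 4 develops frequency-domain estimates for a single group, and Section 5 states the consensus conditions. Section 6 applies them to power sharing, and Section 7 concludes. Appendix A contains the proofs.

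## 2 Mathematical formulation

### 2.1 Hierarchical structure

There are $M\ge2$ layers, of which the first is physical. Each layer is partitioned into groups, and the top layer is a single group. For $l<M$, the groups $G_p$ of layer $l$ correspond one-to-one to the nodes $p$ of layer $l+1$, and $p$ is the superior of the nodes in $G_p$. Each physical node has a weight $a_i>0$, and each cyber node has weight $a_p=\sum_{i\in G_p}a_i$.

Every group carries an undirected graph with positive edge weights, and no edge joins two groups. Let $L_D^{(l)}$ be the Laplacian of layer $l$ and put $L_e^{(l)}=\operatorname{diag}(a_i)^{-1}L_D^{(l)}$. This matrix is self-adjoint and positive semidefinite for the inner product $\sum_ia_i\bar f_ig_i$. Its largest eigenvalue is $\lambda_l$, and we write

$$\mu_l=\lambda_{l+1}+\dots+\lambda_M,\qquad\mu_M=0.$$

### 2.2 Interlayer delays

A node $i$ of layer $l<M$ has an uplink to its superior and a downlink from it. Their delays are constants satisfying

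$$\tau_i^\uparrow,\ \tau_i^\downarrow\in[\tau_l-\delta_l,\ \tau_l],\qquad0\le\delta_l\le\tau_l. \tag{2}$$

We call $\delta_l$ the spread. The number $T_l$ in (1) bounds the round trip from the physical layer to layer $l$, and $T_1=0$.

### 2.3 Statement of the problem

The initial data are the physical states and the bounded, piecewise continuous signals already in the links. The system *reaches consensus* if, for all initial data, the physical states converge to a common constant. It reaches *robust consensus* if this holds for all delays satisfying (2).

The choice $\tau_i^\uparrow=\tau_i^\downarrow=\tau_l$ is admissible, so (1) is always necessary for robust consensus. The problem is to decide when it is sufficient, and what replaces it otherwise.

## 3 Protocols

We use the protocols of Chen et al. (2020) with the delays (2). Node $i$ holds a value $x_i$ and a command $v_i$. For a group $G_p$ of layer $l$ and $i\in G_p$,

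$$\begin{aligned}x_p(t)&=\sum_{i\in G_p}c_i\,x_i(t-\tau_i^\uparrow),\\ v_i(t)&=-\big(L_e^{(l)}x^{(l)}(t)\big)_i+v_p(t-\tau_i^\downarrow).\end{aligned} \tag{3}$$

Here $x^{(l)}$ is the vector of values in layer $l$, and the collecting weights $c_i\ge0$ sum to one in each group. The term $v_p$ is absent in the top layer. Physical nodes obey $\dot x_i=v_i$. Unless stated otherwise, we assume:

A1) Every group has a connected graph.

A2) The collecting weights are proportional: $c_i=a_i/a_p$.

Let $C^{(l)}(s)$ have entries $c_ie^{-s\tau_i^\uparrow}$ in positions $(p,i)$, and let $B^{(l)}(s)$ have entries $e^{-s\tau_i^\downarrow}$ in positions $(i,p)$, for $i\in G_p$ in layer $l$. All other entries are zero. After time $T_M$, the physical state solves a retarded equation with characteristic function $\Delta(s)=\det(sI+L(s))$, where

$$L(s)=\sum_{l=1}^MB^{(1)}(s)\cdots B^{(l-1)}(s)\,L_e^{(l)}\,C^{(l-1)}(s)\cdots C^{(1)}(s). \tag{4}$$

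A root $j\omega$ with $\omega>0$ gives a nonconstant periodic solution, so it rules out consensus. The following converse uses the continuation argument of Bliman and Ferrari-Trecate (2008).

**Lemma 1.** *Suppose that $\Delta$ has no root $j\omega$, $\omega>0$, when all delays are multiplied by any common factor in $[0,1]$. Then consensus is reached exponentially. If the downlinks initially carry zero signals, the limit is $\sum a_ix_i(0)/\sum a_i$, with sums over the physical nodes.*

## 4 Hierarchy model at a fixed frequency

Fix $\omega>0$, set $\tau_M=\delta_M=0$, and put

$$\nu_l=\frac{\lambda_l}{\omega},\qquad\alpha_l=\frac{\omega T_l}{2},\qquad\beta_l=\frac{\omega\delta_l}{2},\qquad\sigma_l=\sin\min\{\beta_l,\pi/2\}.$$

Consider solutions of (3) proportional to $e^{j\omega t}$. Write $x_i,v_i$ for their amplitudes, and let $w_i=j\omega x_i$. We define the *response* $h_i$ of a node, which satisfies $w_i=h_iv_i$, from the bottom up. Physical nodes have $h_i=1$.

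Suppose that the members of a group $G_p$ of layer $l$ have responses, and let $H=\operatorname{diag}(h_i)$. On this group use the inner product $\langle f,g\rangle=\sum c_i\bar f_ig_i$. The amplitudes satisfy

$$w=Hv,\qquad v=D\mathbf 1v_p+jNw,\qquad w_p=\langle\mathbf 1,Uw\rangle. \tag{5}$$

Here $U=\operatorname{diag}(e^{-j\omega\tau_i^\uparrow})$, $D=\operatorname{diag}(e^{-j\omega\tau_i^\downarrow})$, and $N$ is the group's block of $L_e^{(l)}/\omega$. By A2, $N$ is self-adjoint. Its spectrum lies in $[0,\nu_l]$, and $N\mathbf 1=0$.

Call the group *regular* if $I-jHN$ is invertible. Its superior then has the response

$$h_p=\langle\mathbf 1,U(I-jHN)^{-1}HD\mathbf 1\rangle.$$

For the top group, $v_p=0$ and we take $U=D=I$. If all groups are regular, the amplitudes vanish from the top down, so $\Delta(j\omega)\ne0$.

We prove regularity by enclosing the responses of each layer in a disk. Convex enclosures of unequal responses were used by Vinnicombe (2000), and the passage from disks to quadratic inequalities is the conic-sector idea of Zames (1966). The next two lemmas carry such enclosures from one layer to the next.

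**Lemma 2.** *Let the responses in a group of layer $l$ lie in a closed disk $\Omega$. Suppose that $1-jyh\ne0$ for $h\in\Omega$ and $0\le y\le\nu_l$, and put $\rho(y)=\max_{h\in\Omega}|h/(1-jyh)|$. Then the group is regular and*

$$|h_p|\le(1-\sigma_l^2)\rho(0)+\sigma_l^2\max_{0\le y\le\nu_l}\rho(y).$$

*In particular, if $|h_i|\le\rho$ and $\nu_l\rho<1$, then*

$$|h_p|\le\rho+\frac{\sigma_l^2\nu_l\rho^2}{1-\nu_l\rho}\le\frac{\rho}{1-\nu_l\rho}. \tag{6}$$

Exact margins also require phase information. For $k\ge0$ and $0\le\alpha<\pi/2$, let $\phi(t)=\cos t+k\sin t$ and

$$\mathcal D_k(\alpha)=\{h:\ \phi(\alpha)|h|^2+\phi(-\alpha)\le2\operatorname{Re}(e^{j\alpha}h)\}.$$

This disk has center $e^{-j\alpha}/\phi(\alpha)$ and radius $\sqrt{1+k^2}\,\sin\alpha/\phi(\alpha)$. Its boundary passes through $1$ and $e^{-2j\alpha}$, and $\mathcal D_k(0)=\{1\}$.

**Lemma 3.** *Let the responses in a group of layer $l$ lie in $\mathcal D_k(\alpha)$. Put $\beta=\beta_l$ and $\gamma=\alpha+2\beta$. Suppose that $\gamma<\pi/2$ and*

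$$F(y):=\phi(-\alpha)y^2-2y\sin\alpha+\frac{\phi(\gamma)}{\phi(\beta)^2}>0,\qquad0\le y\le\nu_l. \tag{7}$$

*Then the group is regular and $h_p\in e^{-2j\omega(\tau_l-\delta_l)}\mathcal D_k(\gamma)$. This disk lies in $\mathcal D_k(\alpha+\omega\tau_l)$ whenever $\alpha+\omega\tau_l<\pi/2$.*

**Lemma 4.** *Inequality (7) holds in each of the following cases:*

*(a) $k\le2$, $\alpha\le1/6$ and $\gamma\le1$;*

*(b) $k=\pi/2$, $\gamma\le1.2$, and either $\alpha=0$ or $\nu_l(\alpha+4\beta)<\pi/4$.*

The last lemma shows that unequal delays can make the eigenvalues of different layers add up.

**Lemma 5.** *Let $\lambda_1,\dots,\lambda_M>0$, $2\le m\le M$ and $T,\psi\ge0$ satisfy*

$$j\omega e^{j\omega T}+\lambda_m+\mu_me^{-j\psi}=0. \tag{8}$$

*Consider a hierarchy with these eigenvalues and equal physical weights, in which all groups are pairs and the pairs of each layer are identical. Give each link the same delay in both directions, as follows.*

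- *Below layer $m$, the delays are equal within each layer and give the round trip $T$ to layer $m$.*
- *In each pair of a layer $l$ with $m\le l<M$, the links to the superior have delays $0$ and $\pi/\omega$. For $l=m$, both are increased by $\psi/(2\omega)$.*

*Then $\Delta(j\omega)=0$.*

## 5 The influence of unequal interlayer delays

### 5.1 Three-layer example

Take $\tau_1=1$, $\tau_2=4$, $\lambda_2=5\pi/24$ and $\lambda_3=\pi/24$, with all groups being pairs as in Lemma 5. Then $\lambda_2T_2=\lambda_3T_3=5\pi/12$, so (1) holds and equal delays give consensus.

Now reduce the delay of one node in each second-layer pair from $4$ to $0$. Equation (8) holds with $m=2$, $T=2$, $\psi=0$ and $\omega=\pi/4$, so the system has a persistent oscillation. Thus (1) is not sufficient for robust consensus, even when every link has the same delay in both directions.

### 5.2 Generalization

The first theorem applies to all spreads and all delay bounds.

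**Theorem 1.** *Under A1 and A2, the system reaches robust consensus if*

$$\lambda_l\Big(T_l+4\sum_{i=l}^{M-1}\delta_i\Big)<\frac\pi2,\qquad l=2,\dots,M. \tag{9}$$

Layer $l$ is penalized only for the spreads above it. In particular, neither $\delta_1$ nor $\lambda_1$ appears, and the top-layer condition is unchanged. Since (1) is necessary, the following corollary is immediate.

**Corollary 1.** *For any given hierarchy satisfying A1 and A2, condition (1) is necessary and sufficient for robust consensus in each of these cases:*

*(a) $\delta_2=\dots=\delta_{M-1}=0$, with $\delta_1$ arbitrary (this includes all two-layer systems);*

*(b) $\lambda_l\le\lambda_M/2$ for $2\le l<M$, with all spreads arbitrary;*

*(c) $\lambda_l\le\lambda_M$ and $\delta_l\le\tau_l/2$ for $2\le l<M$.*

When higher layers have longer delays and smaller eigenvalues, (9) can be conservative. To treat that case, for $0\le\varepsilon\le\pi/12$ let $\Gamma(\varepsilon)$ be the unique $\ell>1$ with

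$$\max_{|\zeta-\ell|\le\varepsilon}\big(|\zeta|+|\arg\zeta|\big)=\frac\pi2.$$

The appendix shows that $\Gamma$ is well defined and continuous, and that

$$\frac\pi2-\frac32\varepsilon\le\Gamma(\varepsilon)\le\frac\pi2-\varepsilon. \tag{10}$$

**Theorem 2.** *(a) Under A1 and A2, the system reaches robust consensus, whatever the spreads, if*

$$\mu_lT_l\le\frac\pi{12}\quad\text{and}\quad\lambda_lT_l<\Gamma(\mu_lT_l),\qquad l=2,\dots,M. \tag{11}$$

*(b) Let $\delta_l=\tau_l>0$ for $l<M$, let $T_{l+1}\ge6T_l$ for $2\le l<M$, and let $\lambda_1,\dots,\lambda_M>0$ be given. Then all hierarchies that satisfy A1 and A2 and have these largest eigenvalues reach robust consensus if and only if (11) holds.*

Suppose that $T_{l+1}\ge qT_l$ and $\lambda_lT_l<\kappa$ for all $l$. Then $\mu_lT_l\le\kappa/(q-1)$, and (10) gives a margin that does not depend on the depth.

**Corollary 2.** *Assume A1, A2 and $T_{l+1}\ge qT_l$ for $2\le l<M$, where $q\ge6$. Then robust consensus holds, whatever the spreads, if*

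$$\lambda_lT_l<\frac\pi2\Big(1-\frac3{2q+1}\Big),\qquad l=2,\dots,M.$$

### 5.3 Depth and collecting weights

Without a growth assumption, no depth-independent margin of this form exists. Let $\kappa_M$ be the supremum of all $\kappa$ with the following property: every $M$-layer system that satisfies A1, A2 and $\lambda_lT_l\le\kappa$ for $l=2,\dots,M$ reaches robust consensus with $\delta_l=\tau_l$.

**Theorem 3.** *We have $\kappa_2=\pi/2$, and $\kappa_M\le5\pi/12$ for $M\ge3$. With $b=\min_{0<x\le\pi}x/\sin^2(x/2)$,*

$$5.52\approx2b\le\liminf_{M\to\infty}\kappa_M\ln M\le\limsup_{M\to\infty}\kappa_M\ln M\le2\pi.$$

Finally, A2 cannot simply be dropped.

**Proposition 1.** *For every $\lambda\in(0,1]$ there is a two-layer system satisfying A1 but not A2, with $\tau_1=\delta_1=1$ and $\lambda_2=\lambda$, that does not reach robust consensus.*

**Remark 1.** The factor $4$ in (9) and the ratio $6$ in Theorem 2 are not claimed to be optimal. Section 5.1 shows that the correction term in (9) cannot be omitted. Theorem 2(b) concerns the worst hierarchy with the given eigenvalues, and a particular hierarchy may tolerate more.

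## 6 Application to power sharing

In power sharing, $a_i$ is the capacity of a generator and $x_i$ is its output divided by its capacity. Assumption A2 then says that a dispatcher divides the reported output of its region by the capacity of the region. The six-generator example of Chen et al. (2020) has $\lambda_2=4/3$ and $\lambda_3=3/4$, with total capacity $6$ MW and demand $3.4$ MW. We consider it with proportional collecting weights.

**Case 1.** Take their values $\tau_1=\pi/7$ and $\tau_2=\pi/9$. Condition (9) becomes $\delta_2<5\pi/224$. Power sharing therefore survives arbitrary generator-link delays in $[0,\tau_1]$ together with arbitrary dispatcher-link delays in $[0.8\tau_2,\tau_2]$.

**Case 2.** Let $\tau_1\le\pi/18$, and let every delay range from zero to its layer bound. Then $\mu_2T_2\le\pi/12$ and $\lambda_2T_2<1$. By Theorem 2(a) and the necessity of (1), robust consensus holds if and only if $\tau_1+\tau_2<\pi/3$.

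When these conditions hold and the downlinks initially carry zero signals, all ratios converge to $3.4/6$. During the transient, unequal downlink delays can make total output differ from demand. The difference is accounted for by the commands in transit, as (A.1) shows.

## 7 Conclusions

With proportional collecting weights, the equal-delay margin of the pyramid model is unaffected by unequal constant delays on the lowest links. Unequal delays higher up let the eigenvalues of several layers add. The resulting worst-case margin has been determined exactly when round-trip bounds grow at least sixfold per layer. For unrestricted delay bounds, the best layer-by-layer constant has order $1/\ln M$. The exact region for slowly growing bounds, and the case of time-varying delays, are not settled here.

## Appendix A. Proofs of lemmas and theorems

### Proof of Lemma 1

Use the $a$-weighted inner product on each layer. By A2, $B^{(l)}(0)$ and $C^{(l)}(0)$ are adjoint, so each term of $L(0)$ is positive semidefinite. A vector in $\ker L(0)$ is therefore annihilated by each term. Applying A1 from the bottom up shows that it is constant.

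Since $C^{(l)}(0)\mathbf 1=\mathbf 1$ and $L_e^{(l)}\mathbf 1=0$, differentiating (4) gives $\langle\mathbf 1,L'(0)\mathbf 1\rangle=0$. By Jacobi's formula, $\Delta'(0)$ is the product of the nonzero eigenvalues of $L(0)$. So $0$ is a simple root for all delays.

The entire function $\Delta(s)/s$ depends continuously on the common factor and never vanishes on the imaginary axis. Its zeros in the right half-plane satisfy $|s|\le\sum_l\lambda_l$, and there are none when the factor is $0$. By the argument principle, there are none when the factor is $1$.

Every solution of a linear autonomous retarded equation is the sum of an exponentially decaying term and generalized eigensolutions for the roots with $\operatorname{Re}s\ge0$ (Hale and Verduyn Lunel, 1993, Chapter 7). Hence $x^{(1)}$ converges exponentially to a multiple of $\mathbf 1$, and all commands tend to zero.

Let $p(i)$ be the superior of $i$, and consider

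$$\sum_{i\text{ physical}}a_ix_i(t)+\sum_{i\text{ below the top}}a_i\int_{t-\tau_i^\downarrow}^tv_{p(i)}(s)\,ds. \tag{A.1}$$

By (3), $\sum a_iv_i(t)=\sum a_iv_{p(i)}(t-\tau_i^\downarrow)$ in each layer below the top, and $\sum a_iv_i=0$ in the top layer. The derivative of (A.1) thus telescopes to zero. Comparing $t=0$ with $t\to\infty$ gives the limit. ∎

### Proof of Lemma 2

Let $\Omega$ have center $h_0$ and radius $R$. Take a solution of (5), and put $f=D\mathbf 1v_p$ and $g=U^*\mathbf 1$. Since $w=Hv$, we have $\|w-h_0v\|\le R\|v\|$.

Expand all vectors in an orthonormal eigenbasis of $N$ that starts with $\mathbf 1$, and call the eigenvalues $y_n$. By hypothesis, $m_n=|1-jy_nh_0|^2-R^2y_n^2>0$. Completing the square gives a number $b_n$ with

$$|w_n-h_0(f_n+jy_nw_n)|^2-R^2|f_n+jy_nw_n|^2=m_n|w_n-b_nf_n|^2-\frac{R^2}{m_n}|f_n|^2,$$

because the Hermitian form on the left has determinant $-R^2$. Setting $f_n=1$ in this identity shows that $h\mapsto h/(1-jy_nh)$ maps $\Omega$ onto the disk with center $b_n$ and radius $R/m_n$. Hence $\rho(y_n)=|b_n|+R/m_n$.

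Summing over $n$ gives $\sum m_n|w_n-b_nf_n|^2\le R^2\sum|f_n|^2/m_n$. For $v_p=0$ this forces $w=0$, so the group is regular. For $v_p=1$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}|h_p|=|\langle g,w\rangle|&\le\sum|b_nf_ng_n|+R\Big(\sum\frac{|f_n|^2}{m_n}\Big)^{1/2}\Big(\sum\frac{|g_n|^2}{m_n}\Big)^{1/2}\\&\le\sum\rho(y_n)\frac{|f_n|^2+|g_n|^2}{2}.\end{aligned}$$

Each of $f$ and $g$ is a unit vector whose entries lie on an arc of the unit circle of length $2\beta_l$. If $\beta_l\le\pi/2$, their components along $\mathbf 1$ therefore have modulus at least $\cos\beta_l$. So, for every $\beta_l$, the term $\rho(0)$ has weight at least $1-\sigma_l^2$, which proves the bound. For the disk $|h|\le\rho$ we have $\rho(y)=\rho/(1-y\rho)$, which gives (6). ∎

### Proof of Lemma 3

Remove the common delay $\tau_l-\delta_l$ from both directions. We must then show that the group is regular and $h_p\in\mathcal D_k(\gamma)$ when all phase lags in $U$ and $D$ lie in $[0,2\beta]$. We may assume $\alpha,\beta>0$. If either is zero, increase it slightly, which preserves the hypotheses, and pass to the limit.

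For vectors or scalars, define

$$Q_t(f,g)=(\cot t-k)\|f\|^2+(\cot t+k)\|g\|^2-\frac{2\operatorname{Re}\langle f,g\rangle}{\sin t}.$$

Then $h\in\mathcal D_k(t)$ if and only if $Q_t(1,e^{jt}h)\le0$. For $t,t'>0$ with $t+t'<\pi$, completing the square gives

$$\min_z\,[Q_t(f,z)+Q_{t'}(z,g)]=Q_{t+t'}(f,g). \tag{A.2}$$

Given a solution of (5), put

$$f_0=v_p\mathbf 1,\quad f_1=e^{j\beta}Df_0,\quad f_2=e^{j\beta}v,\quad f_3=e^{j(\alpha+\beta)}w,\quad f_4=e^{j\beta}Uf_3.$$

The matrices $e^{j\beta}D$ and $e^{j\beta}U$ rotate each entry by at most $\beta$, and $f_3=e^{j\alpha}Hf_2$. Checking node by node, we obtain

$$Q_\beta(f_0,f_1)+Q_\alpha(f_2,f_3)+Q_\beta(f_3,f_4)\le0. \tag{A.3}$$

Moreover, $f_1=f_2-je^{-j\alpha}Nf_3$. Now expand (A.3) in the eigenbasis used in Lemma 2.

Along $\mathbf 1$, the components of $f_1$ and $f_2$ agree. By (A.2), this direction contributes at least $Q_\gamma(v_p,e^{j\gamma}w_p)$.

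Along any other basis vector, with eigenvalue $y$, the component of $f_0$ is zero. Let $z_2,z_3,z_4$ be the components of $f_2,f_3,f_4$, and put $A_1=\cot\alpha-k$, $A_2=\cot\beta+k$ and $K=1+k^2$. Minimizing over $z_4$ shows that the contribution is at least

$$A_2|z_2-je^{-j\alpha}yz_3|^2+A_1|z_2|^2-\frac{2\operatorname{Re}(\bar z_2z_3)}{\sin\alpha}+\Big(A_1+2k-\frac K{A_2}\Big)|z_3|^2.$$

Since $A_1+A_2>0$, we can also minimize over $z_2$. The result is

$$\frac{A_2}{A_1+A_2}\Big[A_1y^2-2y+A_1+2k-\frac{2K}{A_2}-\frac{KA_1}{A_2^2}\Big]|z_3|^2=\frac{\phi(\beta)F(y)}{\sin(\alpha+\beta)}|z_3|^2.$$

The equality uses $A_1=\phi(-\alpha)/\sin\alpha$, $A_2=\phi(\beta)/\sin\beta$ and the identity

$$\phi(\alpha)\phi(\beta)^2-2K\phi(\beta)\sin\alpha\sin\beta-K\phi(-\alpha)\sin^2\beta=\phi(\alpha+2\beta),$$

which is checked by comparing the coefficients of $\cos\alpha$ and $\sin\alpha$.

By (7), there is thus a constant $\eta>0$ with

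$$Q_\gamma(v_p,e^{j\gamma}w_p)+\eta\,\|w-\langle\mathbf 1,w\rangle\mathbf 1\|^2\le0.$$

If $v_p=0$, both terms are nonnegative, so $w$ is a multiple of $\mathbf 1$. Then $v=jNw=0$ and $w=Hv=0$, so the group is regular. Taking $v_p=1$ gives $h_p\in\mathcal D_k(\gamma)$.

For the final inclusion, apply what was just proved to a single node, with $N=0$ and with $(\alpha,2\beta)$ replaced by $(\gamma,\omega(\tau_l-\delta_l))$. Only $F(0)>0$ is needed, and this is clear. ∎

### Proof of Lemma 4

(a) Here $\phi(-\alpha)>0.6$, $\phi(\gamma)>0.5$ and $\phi(\beta)^2\sin^2\alpha\le5/36$. So $F$ has positive leading coefficient and negative discriminant.

(b) The case $\alpha=0$ is clear, so let $\alpha>0$. Put $z_0=\pi/(4\gamma)$ and

$$P_0(z)=\phi(\gamma)+\phi(-\gamma)z^2-2z\sin\gamma.$$

We first show that $P_0>0$ on $[0,z_0)$. Let $u=\gamma-\pi/4$ and $E=\cot\gamma-1+2u$. The ratio $E/u^2=\int_0^1(1-s)\cot''(\pi/4+su)\,ds$ decreases with $\gamma$. At $\gamma=1.2$ we have $E>0.21$ and $u^2<0.18$, so $E\ge u^2$ throughout. Expansion gives

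$$\frac{P_0(z)}{\sin\gamma}=(\cot\gamma-k)(1-z)^2+(\pi-4\gamma z)+2zE.$$

This proves the claim if $\cot\gamma\ge k$. Otherwise $P_0$ is strictly decreasing on $[0,\infty)$, and

$$\frac{P_0(z_0)}{\sin\gamma}\ge\frac{u^2}{\gamma^2}(\cot\gamma-k+k\gamma)\ge\frac{u^2}{\gamma^2}\big(1-(2-k)\gamma\big)\ge0,$$

where the second inequality uses $E\ge0$. The claim follows.

Now let $0\le y\le\nu_l$ and $z=y\phi(\beta)$. Since $\phi(\beta)\le1+k\beta\le1+2\beta/\gamma$, we have $z\gamma\le y(\alpha+4\beta)<\pi/4$, that is, $z<z_0$. Also

$$\phi(\beta)^2F(y)=P_1(z):=\phi(\gamma)+\phi(-\alpha)z^2-2z\phi(\beta)\sin\alpha.$$

Put $\eta=\alpha+\beta$. The sum-to-product formulas and $\phi(\beta)\le1+k\sin\beta$ give, for all $z\ge0$,

$$P_1(z)-P_0(z)\ge2z\sin\beta\,\big[z(\sin\eta+k\cos\eta)+2\cos\eta-k\sin\alpha\big].$$

If $\phi(-\alpha)>0$, then $k\sin\alpha<1$, $\alpha<0.6$ and $\eta<0.9$. The bracket is positive, so $P_1(z)\ge P_0(z)>0$.

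If $\phi(-\alpha)\le0$, then $P_1$ is strictly decreasing. At $z_0>0.65$ the bracket is at least $3\cos\eta-\sin\eta$, which is positive because $\tan1.2<3$. Hence $P_1(z)>P_1(z_0)\ge P_0(z_0)\ge0$. ∎

### Proof of Lemma 5

In each pair of layers $m,\dots,M-1$, give the sign $+1$ to the node with the shorter delay and $-1$ to the other. Give the two top nodes opposite signs. For $l\ge m$, let $f_i^{(l)}$ be the product of the signs of $i$ and of all nodes above it on its path to the top.

Then $L_e^{(l)}f^{(l)}=\lambda_lf^{(l)}$. For $m<l<M$ we have

$$C^{(l)}(j\omega)f^{(l)}=f^{(l+1)},\qquad B^{(l)}(j\omega)f^{(l+1)}=f^{(l)}.$$

For $l=m<M$, both right sides gain the factor $e^{-j\psi/2}$.

Let $f$ assign to each physical node the entry of $f^{(m)}$ above it. The terms of (4) with $l<m$ annihilate $f$. Hence $L(j\omega)f=e^{-j\omega T}(\lambda_m+\mu_me^{-j\psi})f=-j\omega f$. ∎

### Proof of Theorem 1

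Condition (9) is preserved when all $\tau_l$ and $\delta_l$ are scaled down. By Lemma 1, it suffices to show that all groups are regular at each $\omega>0$.

Put $t_l=\sum_{i\ge l}\beta_i$ and $g_l=\alpha_l+2t_l$. The sequence $g_l$ is nondecreasing because $\delta_l\le\tau_l$. Condition (9) reads

$$\nu_l(\alpha_l+4t_l)<\pi/4,\qquad l\ge2. \tag{A.4}$$

Let $m\ge2$ be the least index with $g_m>1.2$, and let $m=M+1$ if there is none. Take $k=\pi/2$.

*Step 1: the layers below $m$.* If $m=2$, Lemma 2 with $\Omega=\{1\}$ shows that the physical groups are regular and that the responses of layer 2 have modulus at most $1$.

If $m\ge3$, Lemmas 3 and 4(b) show inductively that, for $l<m$, the responses of layer $l$ lie in $\mathcal D_k(\alpha_l)$ and its groups are regular. This finishes the proof if $m=M+1$.

*Step 2: layer $m$.* Put $r=4g_m/\pi>1.52$ and

$$R(t)=\frac{r+t/2}{1+t}=\frac12+\frac{r-1/2}{1+t}.$$

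Note that $t_m\le g_m/2<0.4r$. We claim that the responses of layer $m$ have modulus at most $R(t_m)$. For $m=2$ this follows from $1+t_m/2<r$.

For $m\ge3$, Lemma 3 places these responses in a rotation of $\mathcal D_k(\gamma)$, where $\gamma+2t_m=g_{m-1}\le1.2$. With $\chi=\arctan(1/k)$, the largest modulus in that disk is

$$\frac{1+\sqrt{1+k^2}\,\sin\gamma}{\phi(\gamma)}=\cos\chi+\sin\chi\,\tan\frac{\gamma+\chi}{2}.$$

This function is convex on $[0,1.2]$, equals $1$ at $0$, and equals $1.497\ldots$ at $1.2$. It is therefore at most $\rho=1+5\gamma/12$. The claim follows from

$$\rho+\Big(\rho-\frac12\Big)t_m\le\rho+\Big(\rho-\frac12\Big)\Big(0.6-\frac\gamma2\Big)=1.3+\frac5{24}\gamma(2-\gamma)<1.51<r.$$

*Step 3: the layers from $m$ upward.* Let $l\ge m$, and suppose that the responses of layer $l$ have modulus at most $R(t)$, where $t=t_l$. By (A.4), $1/\nu_l>\frac4\pi(g_l+2t)\ge r+2t$. Thus

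$$\frac1{\nu_l}-R(t)>\frac{t(r+3/2+2t)}{1+t}\ge0,$$

and the groups of layer $l$ are regular by Lemma 2.

If $\beta_l=0$, then (6) passes the same bound to the next layer. Otherwise put $t'=t_{l+1}=t-\beta_l$. We use two inequalities:

$$(r+t/2)^2\le(r-1/2)(r+3/2+2t),\qquad\sigma_l^2(1+t')\le\beta_l^2+\beta_lt'=\beta_lt.$$

The first holds because the difference of its sides is $r-3/4+t(r-1-t/4)>0$. Now (6) gives

$$|h_p|-R(t)\le\frac{\sigma_l^2(r+t/2)^2}{t(1+t)(r+3/2+2t)}\le\frac{\beta_l(r-1/2)}{(1+t)(1+t')}=R(t')-R(t).$$

By induction, all groups are regular. ∎

### Properties of $\Gamma$

Let $\ell\ge1$ and $|\zeta-\ell|\le\varepsilon\le\pi/12$. Then $|\zeta|>0.73$ and $\vartheta=|\arg\zeta|<0.27$. A horizontal shift of $\zeta$ changes $|\zeta|+\vartheta$ at the rate $\cos\vartheta-\sin\vartheta/|\zeta|>0$. So the maximum in the definition of $\Gamma$ is strictly increasing in $\ell$. It is continuous in $(\ell,\varepsilon)$, is below $\pi/2$ at $\ell=1$, and is always at least $\ell+\varepsilon$. This gives existence, uniqueness, continuity and the upper bound in (10).

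For $\ell=\pi/2-3\varepsilon/2$, we have $|\zeta|\ge7\pi/24$ on the disk. There the gradients of $|\zeta|\pm\arg\zeta$ have norm $\sqrt{1+|\zeta|^{-2}}<3/2$. The maximum is thus at most $\pi/2$, which gives the lower bound. ∎

### Proof of Theorem 2

(a) We may take $\delta_l=\tau_l$, so that scaled-down delays remain admissible. By Lemma 1, it suffices to prove regularity at each $\omega>0$.

Let $m\ge1$ be the least index with $\mu_m<\pi\omega/4$. For $l<m$, (11) gives $\omega T_l\le4\mu_lT_l/\pi\le1/3$. If $m\ge2$, then (10) and (11) give $\omega T_m\le4(\lambda_m+\mu_m)T_m/\pi<2$. By Lemmas 3 and 4(a), the groups below layer $m$ are regular, and the responses of layer $m$ lie in $\mathcal D_k(\alpha_m)$ for every $k\in[0,2]$.

Write $\alpha=\alpha_m$, $\xi=2\alpha<2$ and $\theta=\mu_m/\omega$. Then $\theta<\pi/4$ and $\xi\theta\le\pi/12$. The reciprocals of the nonzero points of $\mathcal D_k(\alpha)$ satisfy $P(z)\le0$, where

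$$P(z)=(1+|z|^2)\cos\alpha+k(1-|z|^2)\sin\alpha-2\operatorname{Re}(e^{-j\alpha}z).$$

Let $Z$ be the set of points within distance $\theta$ of the segment $[0,j\nu_m]$. We claim that $P>0$ on $Z$ for a suitable $k$.

*Case $\xi\le4/3$.* Take $k=0$. The set $\{P\le0\}$ is the disk with center $e^{j\alpha}/\cos\alpha$ and radius $\tan\alpha$, so

$$P(z)\le0\ \Longrightarrow\ \operatorname{Re}z\ge1-\tan\alpha. \tag{A.5}$$

If $\xi\le1/3$, then $1-\tan\alpha>0.83>\theta$. On $[1/3,4/3]$, the concave function $\xi(1-\tan(\xi/2))$ exceeds $0.27>\pi/12$ at both endpoints. So again $1-\tan\alpha>\theta$, and the claim holds.

*Case $4/3<\xi<2$.* Take $k=\xi$. Then $\phi(-\alpha)<0$, so $P$ is concave. Choose $\ell$ with $\max\{1,\lambda_mT_m\}<\ell<\Gamma(\xi\theta)$. The set $Z$ lies in the convex hull of the two disks of radius $\theta$ centered at $0$ and $j\ell/\xi$, so it suffices to check these disks.

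On the first disk, $|z|<0.2$, so $P(z)\ge\cos1-0.4>0$.

On the second disk, $z=j\zeta/\xi$ with $|\zeta|+|\arg\zeta|<\pi/2$ and $|\arg\zeta|<0.27$. Thus $\vartheta=\arg z$ satisfies $\vartheta>\xi|z|$ and $0<\vartheta-\alpha<\pi/2$. Concavity of the cosine gives $\cos(\vartheta-\alpha)\le\cos\alpha-(\vartheta-\xi)\sin\alpha$. Therefore

$$P(z)\ge\phi(\alpha)(1-|z|)^2+2|z|(\vartheta-\xi|z|)\sin\alpha>0.$$

This proves the claim.

Consequently $|1/h-jy|>\theta$ for all nonzero $h\in\mathcal D_k(\alpha)$ and all $y\in[0,\nu_m]$. By Lemma 2, the groups of layer $m$ are regular. If $m<M$, the responses of layer $m+1$ are bounded by some $\rho$ with

$$\rho\,(\nu_{m+1}+\dots+\nu_M)=\rho\theta<1.$$

By (6), passing through layer $l$ lowers $1/\rho$ by at most $\nu_l$. So all remaining groups are regular.

(b) Only necessity remains. Let $m$ be the largest index at which (11) fails. If $m=M$, then (1) fails and we are done.

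Let $m<M$. Condition (11) at $m+1$, together with (10), gives $\mu_mT_{m+1}<\pi/2$. Hence $\mu_mT_m<\pi/12$, and the failure must be $\lambda_mT_m\ge\Gamma(\mu_mT_m)$. By continuity, there is $T\in(0,T_m]$ such that $\ell=\lambda_mT$ and $\varepsilon=\mu_mT$ satisfy $\ell=\Gamma(\varepsilon)$.

Let $\zeta=\ell+\varepsilon e^{-j\psi}$, with $0\le\psi\le\pi$, attain the maximum in the definition of $\Gamma$, and put $\xi=|\zeta|$. Then $\arg\zeta=\xi-\pi/2$, that is, $\zeta=-j\xi e^{j\xi}$. So (8) holds with $\omega=\xi/T$. It remains to check that the delays in Lemma 5 are admissible.

The point $\zeta$ maximizes $|\zeta|-\arg\zeta$ over the disk, so the gradient of this function is an outward normal there. Together with the imaginary part of $\zeta$, this gives

$$\psi=\frac\pi2-\xi+\arctan\frac1\xi,\qquad\xi\cos\xi=\varepsilon\sin\psi.$$

By (10), $\varepsilon/\ell\le2/9$, so $\xi\ge\pi/2-\arcsin(2/9)>1.34$. Hence $\psi<0.88$ and $\xi\cos\xi<0.21$. The function $\xi\cos\xi$ decreases on $[1,\pi/2]$ and exceeds $0.213$ at $1.42$. Thus $\xi>1.42$, and so $\psi<0.77$. It follows that

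$$2\omega\tau_m=\frac{\xi(T_{m+1}-T_m)}{T}\ge5\xi>7.1>2\pi+\psi.$$

All links above layer $m$ in Lemma 5 therefore have delay at most $\tau_m$, and $\tau_m\le\tau_l$ for $m\le l<M$. Below layer $m$, use the delays $\tau_lT/T_m$. These choices are admissible and give $\Delta(j\omega)=0$. ∎

### Proof of Theorem 3

Corollary 1(a) gives $\kappa_2=\pi/2$. For $M\ge3$, apply Lemma 5 with $m=M-1$, $T=T_m=2$, $\tau_m=4$, $\omega=\pi/4$ and $\psi=0$. Taking $\lambda_M=\pi/24$ and $\lambda_l=5\pi/24$ for $l<M$ gives $\kappa_M\le5\pi/12$.

Next let all $\tau_l=1$, put $S=\sum_{i=1}^{M-1}1/i>\ln M$, and take $\lambda_l=\pi/((l-1)S)$ for $l\ge2$. Lemma 5 applies with $m=2$, $T=1/2$, $\omega=\pi$ and $\psi=0$. Since $\lambda_lT_l=2\pi/S$, we get $\kappa_M\le2\pi/\ln M$.

For the lower bound, fix $0<b'<b$ and suppose that $\lambda_lT_l\le2b'/\ln M$ for all $l\ge2$. Choose $\eta\in(0,1/6]$ with

$$\frac{b'}{b(1-\eta)}<1-\tan\eta-\eta. \tag{A.6}$$

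Given $\omega>0$, let $m$ be the largest index with $\alpha_m\le\eta$. Apply Lemmas 3 and 4(a) with $k=0$ below layer $m$, and then apply (A.5) and Lemma 2 in layer $m$. The groups up to layer $m$ are regular. If $m<M$, the responses of layer $m+1$ have modulus at most $1/(1-\tan\eta)$.

For $l>m$ we have $\nu_l\le b'/(\alpha_l\ln M)$, so $\nu_l\le\eta^2$ for large $M$, uniformly in $\omega$. Also $b\sigma_l^2\le\omega\tau_l=\alpha_{l+1}-\alpha_l$ for $l<M$. Hence $s_l=\eta+b\sum_{m<i<l}\sigma_i^2$ satisfies $s_l\le\alpha_l$ and $0\le s_{l+1}-s_l\le b$. Since

$$\frac{s_{l+1}-s_l}{s_l}\le\ln\frac{s_{l+1}}{s_l}+b\Big(\frac1{s_l}-\frac1{s_{l+1}}\Big),$$

summation gives

$$\sum_{m<l<M}\sigma_l^2\nu_l\le\frac{b'}{b\ln M}\Big[\ln\Big(1+\frac{bM}{\eta}\Big)+\frac b\eta\Big]. \tag{A.7}$$

The right side does not depend on $\omega$ and tends to $b'/b$.

Define $z_{m+1}=1-\tan\eta$ and $z_{l+1}=z_l-\sigma_l^2\nu_l/(1-\eta)$. By (A.6) and (A.7), all $z_l$ exceed $\eta$ for large $M$. Suppose that the responses of layer $l>m$ have modulus at most $1/z_l$. Since $\nu_l/z_l\le\eta$, its groups are regular, and (6) gives

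$$|h_p|\le\frac1{z_l}\Big(1+\frac{\sigma_l^2\nu_l}{z_l(1-\eta)}\Big)\le\frac1{z_{l+1}}.$$

So all groups are regular, and Lemma 1 yields $\kappa_M\ge2b'/\ln M$ for large $M$. Letting $b'\to b$ completes the proof. ∎

### Proof of Proposition 1

Take $\omega=2\pi$, so that delays in $[0,1]$ produce every phase. Let a physical group be the complete $q$-ary tree of depth $n$, with unit edge weights and node weights $q/r$. Put all the collecting weight on the root. Give all nodes at depth $i$ the same downlink factor $d_i$, with $|d_i|=1$.

The matrix $L_e^{(1)}$ preserves vectors that depend only on depth. Let $A$ be its restriction to them, and let $(g_0,\dots,g_n)$ be the root row of $j\omega(j\omega I+A)^{-1}$. The superior has the response $h=u\sum_ig_id_i$, where $u$ is the uplink factor of the root. Since $A\mathbf 1=0$, we have $\sum_ig_i=1$.

As $q\to\infty$, $(Af)_i\to r(f_i-f_{i+1})$ for $i<n$, and $(Af)_n\to0$. Hence $g_i\to j\omega r^i/(j\omega+r)^{i+1}$ for $i<n$. As $n\to\infty$, the sum of the moduli of these limits tends to $\omega/(\sqrt{\omega^2+r^2}-r)$, which is unbounded in $r$. We can therefore choose $r$, $n$ and $q$, in this order, so that $\sum_i|g_i|>\omega/\lambda$.

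As the $d_i$ vary, $|h|$ takes every value between $1$ and $\sum_i|g_i|$. Choosing $u$ as well, we obtain $h=-j\omega/\lambda$. Take two copies of this group, and join their superiors by an edge whose weight gives $\lambda_2=\lambda$. The top amplitudes $x=(1,-1)$ and $v=-\lambda x$ satisfy $j\omega x=hv$. They yield a nonconstant periodic solution, so consensus fails. ∎

## References

Bliman, P.-A., & Ferrari-Trecate, G. (2008). Average consensus problems in networks of agents with delayed communications. *Automatica*, 44(8), 1985–1995.

Chen, X., Li, Y., Goudarzi, A., & Xiang, J. (2020). Leaderless consensus of a hierarchical cyber-physical system. arXiv:2004.07411.

Hale, J. K., & Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

McCaul, G. (2026). The phases of hierarchy. arXiv:2611.33566.

Olfati-Saber, R., & Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 49(9), 1520–1533.

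Tian, Y.-P., & Liu, C.-L. (2008). Consensus of multi-agent systems with diverse input and communication delays. *IEEE Transactions on Automatic Control*, 53(9), 2122–2128.

Vinnicombe, G. (2000). On the stability of end-to-end congestion control for the Internet. Technical report CUED/F-INFENG/TR.398, University of Cambridge.

Vu, H. H., Nguyen, Q. N., Nguyen, C. V., Pham, T. V., & Trinh, M. H. (2024). Consensus seeking in diffusive multidimensional networks with a repeated interaction pattern and time-delays. arXiv:2402.15677.

Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2), 228–238.

Zino, L., Ye, M., & Anderson, B. D. O. (2026). Assessing performance tradeoffs in hierarchical organizations using a diffusive coupling model. arXiv:2603.18701.
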